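# The High-Resolution Limit of Quadratic Slow Feature Analysis for Band-Pass Gaussian Images, with an Application to Gabor-Shaped Optimal Stimuli

Claude

*Autonomous unpublished manuscript*

**We analyze quadratic slow feature analysis for stationary Gaussian images that are translated, rotated, and zoomed. The images are seen through a finite aperture and a frequency band that excludes zero, and we take the limit in which the aperture is many wavelengths wide. The learned functions are not assumed to be translation invariant. We prove that they converge, along subsequences and in operator norm, to eigenfunctions of a Dirichlet problem in the joint space of position and frequency. Suppose that the limit has a nondegenerate positive maximum, unique up to the sign of the frequency. Then the two leading stimuli of the unit approach a quadrature pair of (possibly chirped) Gabor functions, whose width scales as the geometric mean of aperture size and wavelength. For power-law spectra and a round aperture whose band edges fall with eccentricity in a prescribed way, we solve the Dirichlet problem in closed form. When translation dominates, we verify the condition on the maximum for the slowest orientation-selective units. The closed-form solutions include side- and end-inhibited ones.**

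## 1 Introduction

Complex cells in primary visual cortex are commonly described by two Gabor filters in quadrature whose outputs are squared and added (Adelson & Bergen, 1985). Berkes and Wiskott (2005) found that much of this structure can be learned from temporal slowness. They applied slow feature analysis (SFA) to patches of images that were translated, rotated, and zoomed. The slowest quadratic functions had Gabor-like optimal stimuli, were insensitive to phase, and in some cases showed side or end inhibition. Colored noise served as well as natural images.

Sprekeler and Wiskott (2011) explained the orientation and frequency tuning of these units by an eigenvalue equation built from the generators of the transformations. They solved it for translation-invariant functions of infinite images and left four questions open:

1. What are the solutions without translation invariance, given that the generators do not commute?
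2. Which boundary condition holds on a finite patch? They conjectured that the solutions vanish there.
3. What happens if the image statistics are not invariant under the transformations?
4. Where does the Gabor shape come from? Their optimal stimuli are plane waves, and they regarded the simulated ones as plane waves tapered by the edge of the patch.

Later work has supported the view that slowness favors plane waves. Lies, Häfner, and Bethge (2014) concluded that slow subspace analysis behaves like a generalized Fourier transform. Torralba and Weiss (2026) proved that sinusoidal filters are optimal for a contrastive objective under cyclic shifts and related augmentations. Gabor pairs have been learned numerically from local motion (Gao et al., 2019). They also follow if minimal uncertainty is adopted as an axiom (Daugman, 1985). We know of no derivation of them from the SFA problem itself.

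Here we answer the four questions for band-pass Gaussian input in the limit of high resolution. We describe a quadratic form by its sensitivity $g(\mathbf r,\mathbf k)$ to frequency $\mathbf k$ at position $\mathbf r$. Translation, rotation, and zoom together move a point $(\mathbf r,\mathbf k)$ with $\mathbf k\ne0$ in every direction, so the objective becomes an elliptic energy for $g$. The optimal stimulus concentrates where $g$ is largest, as tightly as the uncertainty principle allows. This makes it a Gabor function that is much smaller than the aperture.

The main difficulty is that SFA controls only mean squares over all eigenvalues of a quadratic form, whereas the optimal stimulus depends on a single extreme eigenvalue. We close this gap with a matrix version of the truncation method of De Giorgi and Stampacchia (Stampacchia, 1965).

Section 2 recalls the optimization problem. Section 3 derives the limit problem, and section 4 applies it to complex cells. Two technical estimates are proved in the appendix.

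## 2 Slow Feature Analysis

SFA (Wiskott & Sejnowski, 2002) selects instantaneous functions of an input signal from a given function space. Their outputs $y_1,y_2,\dots$ are chosen one after another to minimize

$$\Delta(y_j)=\langle\dot y_j^2\rangle\quad\text{subject to}\quad\langle y_j\rangle=0,\quad\langle y_j^2\rangle=1,\quad\langle y_iy_j\rangle=0\ \ (i<j).\tag{2.1}$$

We take the averages over the joint distribution of the image and the velocities of the transformations. In a finite-dimensional function space, problem 2.1 is a symmetric eigenvalue problem.

## 3 Theory

### 3.1 Assumptions and Notation

*3.1.1 Quadratic Forms and Their Symbols.* The aperture has size of order one, and wavelengths are of order $h\to0$. We write $P=-ih\nabla$, $Z=(\mathbf r,P)$, and $z=(\mathbf r,\mathbf k)\in\mathbb R^4$. The operator $\hat a=\mathrm{Op}(a)$ with Weyl symbol $a(z)$ has the kernel

$$(2\pi h)^{-2}\int a\Big(\frac{\mathbf r+\mathbf r'}2,\mathbf k\Big)e^{i\mathbf k\cdot(\mathbf r-\mathbf r')/h}\,d^2k .$$

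Real symmetric operators have real symbols that are even in $\mathbf k$. With $\tau=(2\pi h)^2\,\mathrm{Tr}$, we have $(\hat a,\hat b):=\tau(\hat a^*\hat b)=\int\bar ab\,dz$. The associated norm is $\|\cdot\|_2$. We write $\|A\|_{H^n}$ for the Sobolev norm of the symbol of $A$, and $\|A\|$ for the operator norm. Constants $C$ do not depend on $h$.

A family of operators $B$ is *negligible* if $\|\Lambda^nB\Lambda^n\|=O(h^n)$ for all $n$, where $\Lambda=1+|Z|^2$. The sign $\simeq$ denotes equality up to a negligible family. A *multiplier* is a sum of a constant, a function in $C_c^\infty(\mathbb R^4)$, and a smooth compactly supported function of $\mathbf k$. For real cutoff functions, $\chi\prec\chi'$ means that $\chi'=1$ near the support of $\chi$.

We use the following standard facts (Zworski, 2012, chap. 4). Let $f,f'$ be real symbols that are bounded with all derivatives, uniformly in $h$.

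- $\hat f\hat f'=\mathrm{Op}(ff')+O(h)$ in operator norm.
- If $f\ge0$, then $\hat f\ge-Ch$ (sharp Gårding inequality). Hence $\|\hat f\|\le\sup|f|+Ch$.
- If $f,f'$ have fixed disjoint supports, one of them compact, then $\hat f\hat f'\simeq0$. This remains true when multipliers or components of $Z$ are inserted between the factors.
- If $p$ is a polynomial of degree at most two, then $(i/h)[\hat p,\hat a]$ has as its symbol the Poisson bracket $\{p,a\}$.

In particular, derivatives of symbols are commutators with $Z/h$ and obey the product rule. Multipliers therefore act boundedly on every $H^n$.

The symbols of $e^{i\eta\cdot Z}\hat b$ and $\hat be^{i\eta\cdot Z}$ are $e^{i\eta\cdot z}$ times translates of $b$ by a distance $h|\eta|/2$. Fourier expansion of a multiplier $f$ thus gives

$$\|\hat f\hat b-\mathrm{Op}(fb)\|_2+\|\hat b\hat f-\mathrm{Op}(fb)\|_2\le C_f\,h\,\|\hat b\|_{H^1}.\tag{3.1}$$

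*3.1.2 Aperture and Input Data.* The visible positions and frequencies form a bounded open set $\Sigma\subset\mathbb R^4$ with Lipschitz boundary. We assume that $\Sigma$ is symmetric under $\mathbf k\to-\mathbf k$ and that its closure $\bar\Sigma$ does not meet $\{\mathbf k=0\}$.

The image is $x=W\xi$, where $\xi$ is Gaussian white noise and $W=S(P)^{1/2}$. The power spectrum $S$ is smooth, even, positive, constant outside a compact set, and real analytic near the frequencies that occur in $\bar\Sigma$. It may be anisotropic, and it may follow any power law in the visible band.

The image moves according to

$$\dot x=-\sum_\alpha v_\alpha\,\mathbf u_\alpha(\mathbf r)\cdot\nabla x .$$

The velocities $v_\alpha$ are independent of $x$, with $\langle v_\alpha v_{\alpha'}\rangle=\delta_{\alpha\alpha'}$. The $\mathbf u_\alpha$ are finitely many affine vector fields whose span contains both translations, the rotation $\mathbf r^\perp$, and the zoom $\mathbf r$. Shear is allowed.

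*3.1.3 Function Space.* The input to SFA consists of finitely many real linear measurements of $x$. These determine $\Pi\xi$ for a real orthogonal projection $\Pi=\Pi_h$ of finite rank. We assume that they capture what lies inside $\Sigma$ and nothing outside it:

$$\Pi\hat\chi\simeq\hat\chi\ \text{ for }\chi\in C_c^\infty(\Sigma),\qquad\hat\chi\Pi\simeq\Pi\ \text{ for }\chi\in C_c^\infty(\mathbb R^4)\text{ equal to 1 near }\bar\Sigma.\tag{3.2}$$

Such projections exist for every $\Sigma$. Let $T$ be the localization operator of Daubechies (1988), obtained by restricting the coherent-state resolution of the identity to $\Sigma$. Let $\Pi$ project onto its eigenvalues above $1/2$. The relations 3.2 hold for $T$. They pass to $\Pi$ because $T$ and $1-T$ have inverses of norm at most 2 on the ranges of $\Pi$ and $1-\Pi$, respectively.

The centered quadratic functions of the measurements are

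$$y=\langle\xi,A\xi\rangle-\mathrm{Tr}A=\langle x,Qx\rangle-\mathrm{Tr}A,\qquad A=\Pi A\Pi,\qquad Q=W^{-1}AW^{-1},$$

with $A$ real and symmetric. Linear functions decouple from these by parity. Their $\Delta$-values are of order $h^{-2}$, so we omit them.

### 3.2 The Objective in Phase Space

Let $G_\alpha=\mathbf u_\alpha\cdot\nabla+\frac12\operatorname{div}\mathbf u_\alpha$ and $\delta_\alpha B=[G_\alpha,B]$. On symbols, $\delta_\alpha$ acts as the divergence-free vector field

$$X_\alpha=\mathbf u_\alpha\cdot\nabla_{\mathbf r}-\big((D\mathbf u_\alpha)^T\mathbf k\big)\cdot\nabla_{\mathbf k}.$$

Integration by parts gives $\dot y=\sum v_\alpha\langle x,(\delta_\alpha Q+(\operatorname{div}\mathbf u_\alpha)Q)x\rangle$. By the product rule, this equals $\sum v_\alpha\langle\xi,(D_\alpha A)\xi\rangle$, where

$$D_\alpha A=\delta_\alpha A+\hat b_\alpha A+A\hat b_\alpha,\qquad b_\alpha(\mathbf k)=\tfrac12(\operatorname{div}\mathbf u_\alpha-X_\alpha\ln S).$$

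The function $b_\alpha$ measures how far the statistics are from being invariant under transformation $\alpha$. Since $\langle\xi,B\xi\rangle$ has mean $\mathrm{Tr}B$ and variance $2\,\mathrm{Tr}B^2$, the normalized output has the $\Delta$-value

$$\Delta(A)=\|A\|_2^{-2}\sum_\alpha\Big(\|D_\alpha A\|_2^2+2(2\pi h)^{-2}\,\tau(\hat b_\alpha A)^2\Big).\tag{3.3}$$

Decorrelation means $(A_i,A_j)=0$. We denote the solutions of SFA by $A_{j,h}$, scaled to $\|A_{j,h}\|_2=1$, and their $\Delta$-values by $\Delta_{j,h}$.

Call a family $B$ *confined* if $\|B\|_2$ is bounded by a power of $1/h$ and $\hat\chi B\simeq B\simeq B\hat\chi$ whenever $\chi\in C_c^\infty$ equals 1 near $\bar\Sigma$. Multiplication by multipliers, by components of $Z$, and by $1/h$ preserves confinement. For such families, the transformations control all four derivatives of the symbol.

**Lemma 1.** *Every confined family satisfies*

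$$\|B\|_{H^1}^2\le C\Big(\sum_\alpha\|\delta_\alpha B\|_2^2+\|B\|_2^2\Big)+O(h^\infty),$$

*with $C$ independent of the family. For small $h$, the inequality holds without the error term for all $B=\Pi B\Pi$.*

**Proof.** Put $e=\sum\|\delta_\alpha B\|_2$, $H_1=P_1r_1+P_2r_2$, and $H_2=P_2r_1-P_1r_2$. By the assumption on the $\mathbf u_\alpha$, the commutators of $B$ with $P_1,P_2,H_1,H_2$ have $\|\cdot\|_2$-norm at most $Che$. This bounds the $\mathbf r$-derivatives.

In the Fourier representation, $[f(P),B]$ has the kernel $(f(\mathbf k)-f(\mathbf k'))B(\mathbf k,\mathbf k')$. Its norm is therefore at most $C_fhe$ for Lipschitz $f$. Moreover,

$$|P|^2r_1=P_1H_1+P_2H_2,\qquad|P|^2r_2=P_2H_1-P_1H_2 .$$

Choose $w\in C_c^\infty(\mathbb R^2\setminus\{0\})$ equal to 1 near the frequencies of $\bar\Sigma$. Then $w(P)r_j=\sum_if_{ij}(P)H_i$ with $f_{ij}\in C_c^\infty$. For a fixed $\chi$ equal to 1 near $\bar\Sigma$, confinement gives

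$$[r_j,B]\simeq[w(P)r_j,B]\simeq\sum_i\Big(f_{ij}(P)[H_i,B]+[f_{ij}(P),B]\,\hat\chi H_i\Big).$$

Since $\hat\chi H_i$ is bounded, this bounds the $\mathbf k$-derivatives.

For the last assertion, choose for each $h$ a worst-case $B=\Pi B\Pi$ of unit norm. This family is confined by equation 3.2, and the error term can be absorbed. ∎

### 3.3 A Dirichlet Problem for the Optimal Functions

Let $\mathcal H$ consist of the real functions $a\in H_0^1(\Sigma)$ that are even in $\mathbf k$ and satisfy $\int b_\alpha a=0$ for all $\alpha$. On $\mathcal H$, consider the energy

$$\mathcal E(a)=\sum_\alpha\int_\Sigma(X_\alpha a+2b_\alpha a)^2\,dz .$$

The $X_\alpha$ span $\mathbb R^4$ at every point of $\bar\Sigma$. Hence $\mathcal E$ has a discrete spectrum $\Delta_1\le\Delta_2\le\dots$ relative to the $L^2$ norm. Its eigenfunctions solve the uniformly elliptic problem

$$\sum_\alpha\big(-X_\alpha^2+4b_\alpha^2-2(X_\alpha b_\alpha)\big)a=\Delta\,a+\sum_\alpha c_\alpha b_\alpha\ \text{ in }\Sigma,\qquad a=0\ \text{ on }\partial\Sigma,\tag{3.4}$$

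with Lagrange multipliers $c_\alpha$. They are smooth in $\Sigma$ and continuous on $\bar\Sigma$ (Gilbarg & Trudinger, 2001, chap. 8). We extend them by zero.

**Theorem 1.** *Under the assumptions of section 3.1, $\Delta_{j,h}\to\Delta_j$ for every $j$. Every sequence $h\to0$ has a subsequence along which the symbols of the $A_{j,h}$ converge in $L^2(\mathbb R^4)$ to orthonormal eigenfunctions $a_j\in\mathcal H$ with eigenvalues $\Delta_j$.*

**Proof.** Let $a\in\mathcal H\cap C_c^\infty(\Sigma)$. Then $\Pi\hat a\Pi\simeq\hat a$ and $\tau(\hat b_\alpha\hat a)=\int b_\alpha a=0$. Equations 3.1 and 3.3 give $\Delta(\Pi\hat a\Pi)\to\mathcal E(a)/\int a^2$. Such functions are dense in $\mathcal H$, because there are only finitely many constraints. The min-max principle yields $\limsup\Delta_{j,h}\le\Delta_j$.

Conversely, let $A=\hat a_h$ lie in the function space, with $\|A\|_2=1$ and $\Delta(A)$ bounded. By lemma 1, $a_h$ is bounded in $H^1(\mathbb R^4)$. If $\chi\in C_c^\infty$ equals 1 near $\bar\Sigma$, then $\hat\chi A\simeq A$, so equation 3.1 gives $a_h-\chi a_h\to0$ in $L^2$. By Rellich's theorem, a subsequence converges in $L^2$ to a function $a\in H^1(\mathbb R^4)$ supported in $\bar\Sigma$. Since $\partial\Sigma$ is Lipschitz, $a\in H^1_0(\Sigma)$. This is the boundary condition.

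Equation 3.3 forces $\tau(\hat b_\alpha A)=O(h)$. On the other hand, $\tau(\hat b_\alpha A)=(\hat\chi\hat b_\alpha,A)+o(1)\to\int b_\alpha a$. Thus $a\in\mathcal H$. The symbol of $D_\alpha A$ converges weakly to $X_\alpha a+2b_\alpha a$, so $\mathcal E(a)\le\liminf\Delta(A)$.

Applied to the $A_{j,h}$, this gives orthonormal limits with $\mathcal E(a_j)\le\liminf\Delta_{j,h}\le\Delta_j$. By induction on $j$, they are eigenfunctions and equality holds. ∎

The closest precedent that we know is the "fuzzy disc" of Lizzi, Vitale, and Zampini (2003), in which a double commutator on a truncated oscillator basis approximates the Dirichlet Laplacian of a disc.

### 3.4 Uniform Convergence

Theorem 1 does not determine the optimal stimuli. Adding a rank-one projection to $A$ changes it by only $2\pi h$ in $\|\cdot\|_2$ and can replace its top eigenvector. We need a stronger statement.

Fix $j$ and a subsequence as in theorem 1. Write $A=A_{j,h}$, $a=a_j$, $Q=W^{-1}AW^{-1}$, and $g=a/S$.

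**Theorem 2.** *Along this subsequence:*

*(a) $\limsup\|Q-\hat f\|\le\sup|g-f|$ for every real $f\in C_c^\infty(\mathbb R^4)$.*

*(b) For every real $\chi\in C_c^\infty(\Sigma)$, the symbol of $\hat\chi Q$ converges to $\chi g$ in every $H^n$, and hence uniformly with all derivatives.*

We first write down the equation that $A$ satisfies. Let $L=-\sum\delta_\alpha^2$. Then $\sum D_\alpha^*D_\alpha=L+\mathcal K$, where $\mathcal KA$ is a finite sum of terms $\hat fA\hat f'$ with multipliers $f,f'$. Since $A$ is a critical point of the quotient 3.3,

$$\Pi\big((L+1)A\big)\Pi=\Pi F\Pi,\qquad F=(\Delta_{j,h}+1)A-\mathcal KA+\hat c_h .\tag{3.5}$$

Here $c_h=-2(2\pi h)^{-2}\sum\tau(\hat b_\alpha A)\,b_\alpha$ has coefficients $O(1/h)$.

Testing equation 3.5 against $\Pi\hat f\Pi$ shows that $\int fc_h$ is bounded for each $f\in C_c^\infty(\Sigma)$. Thus $c_h|_\Sigma$ stays bounded in the finite-dimensional span of the $b_\alpha|_\Sigma$. By analyticity, a combination $c$ of the $b_\alpha$ that vanishes on $\Sigma$ also vanishes near $\bar\Sigma$, so that $\Pi\hat c\Pi\simeq0$. After adding a negligible term to $F$, we may therefore assume that $c_h$ has bounded coefficients. In particular,

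$$\|F\|\le C(\|A\|+1).\tag{3.6}$$

The next lemma excludes isolated large eigenvalues. It combines truncation with the contraction property of commutator energies (Davies & Lindsay, 1992) and the Fourier argument of Nash (1958).

**Lemma 2.** *Let $Y=\Pi Y\Pi$ be self-adjoint, with $\Pi((L+1)Y)\Pi=\Pi F'\Pi$ for a bounded operator $F'$. Let $\mu(t)$ be $(2\pi h)^2$ times the number of eigenvalues of $Y$ above $t$. Then, for small $h$ and all $t\ge0$,*

$$\lambda_{\max}(Y)\le t+C\|F'\|\,\mu(t)^{1/2}.$$

**Proof.** Assume $t<\lambda_{\max}$, and put $B=(Y-t)_+$ and $U(t)=\tau(B)$. Then $B=\Pi B\Pi$. In an eigenbasis of $Y$, the entries of $\delta_\alpha Y$ are $(G_\alpha)_{il}(\lambda_l-\lambda_i)$. The entries of $\delta_\alpha B$ are the same numbers multiplied by factors in $[0,1]$. Hence $(\delta_\alpha B,\delta_\alpha Y)\ge\|\delta_\alpha B\|_2^2$, and also $(B,Y)\ge\|B\|_2^2$. Testing the equation against $B$ and using lemma 1 gives

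$$\|B\|_{H^1}^2\le C\|F'\|\,U .$$

The Fourier transform of the symbol of $B$ is $\tau(e^{-i\eta\cdot Z}B)$, whose modulus is at most $U$. Splitting Plancherel's integral at $|\eta|=\rho$ yields

$$\|B\|_2^2\le C\rho^4U^2+\rho^{-2}\|B\|_{H^1}^2 .$$

By the Cauchy-Schwarz inequality, $U^2\le\mu\|B\|_2^2$. Choosing $C\rho^4\mu=1/2$ gives $\|B\|_2^2\le C\mu^{1/2}\|B\|_{H^1}^2$. Together, these estimates show that $U\le C\|F'\|\mu^{3/2}$.

Since $U'=-\mu$ almost everywhere, $(U^{1/3})'\le-\frac13(C\|F'\|)^{-2/3}$ on $(0,\lambda_{\max})$. Integration gives

$$\lambda_{\max}-t\le3(C\|F'\|)^{2/3}U(t)^{1/3}\le3C\|F'\|\,\mu(t)^{1/2}.\qquad∎$$

**Proof of theorem 2a.** For $Y=\pm A$ we have $\mu(t)\le t^{-2}$. Lemma 2 and equation 3.6 give $\|A\|\le t+C(\|A\|+1)/t$. Taking $t$ large shows that $\|A\|$ and $\|F\|$ are bounded.

Now let $f\in C_c^\infty(\Sigma)$ be real and even in $\mathbf k$, and put $\epsilon=\sup|a-f|$. The operator $Y=A-\Pi\hat f\Pi$ satisfies the hypothesis of lemma 2 with $\|F'\|\le C_f$.

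Fix $t>\epsilon$ and a real $f'\in C_c^\infty(\Sigma)$ with $|f'|\le\epsilon$. The compression of $Y-\hat f'$ to the spectral subspace of $Y$ above $t$ is at least $t-\epsilon-Ch$. Therefore

$$\limsup\,(t-\epsilon)^2\mu(t)\le\lim\|Y-\hat f'\|_2^2=\int(a-f-f')^2 .$$

The right side can be made arbitrarily small by the choice of $f'$. Thus $\mu(t)\to0$, and lemma 2 gives $\limsup\lambda_{\max}(Y)\le t$. The same holds for $-Y$, so $\limsup\|A-\hat f\|\le\epsilon$.

Since $a$ is continuous and vanishes on $\partial\Sigma$, we can make $\epsilon$ arbitrarily small. The claim follows from $W^{-1}\hat fW^{-1}=\mathrm{Op}(f/S)+O(h)$ and the triangle inequality. ∎

Part b is an interior regularity estimate and is proved in the appendix.

## 4 An Application to Complex Cells

### 4.1 Responses to Gratings

Consider the test stimulus $x=\sqrt2\,w(\mathbf r)\cos(\mathbf k\cdot\mathbf r/h+\varphi)$, with a fixed smooth, compactly supported window $w$ and $\mathbf k\ne0$. For $f\in C_c^\infty$, the operator $\hat f$ multiplies $we^{i\mathbf k\cdot\mathbf r/h}$ by $f(\mathbf r,\mathbf k)$, up to $o(1)$. Theorem 2a and the Riemann-Lebesgue lemma give

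$$\langle x,Qx\rangle\to\int g(\mathbf r,\mathbf k)\,w(\mathbf r)^2\,d^2r.\tag{4.1}$$

Every unit of fixed index thus becomes phase invariant, and $g$ is its joint tuning for position, orientation, and frequency.

### 4.2 Optimal Stimuli

The optimal excitatory stimulus maximizes $\langle x,Qx\rangle$ among real images of unit norm. It is the top eigenvector of $Q$. The optimal inhibitory stimulus is the top eigenvector of $-Q$.

For a positive definite $4\times4$ matrix $M$, let $H_M$ be the Weyl quantization of $\frac12z\cdot Mz$ with $h=1$. This is a harmonic oscillator, with eigenvalues $e_1<e_2\le\dots$. Its ground state is proportional to $\exp(-\frac12\mathbf r\cdot\Gamma\mathbf r)$, where $\Gamma$ is complex symmetric with positive definite real part. An imaginary part of $\Gamma$ describes a chirp. If the mixed block $M_{\mathbf{rk}}$ vanishes, then $\Gamma$ is real and $\Gamma M_{\mathbf{kk}}\Gamma=M_{\mathbf{rr}}$.

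**Theorem 3.** *In the setting of theorem 2, suppose that $g$ attains its maximum $g_*>0$ only at $(\mathbf r_0,\pm\mathbf k_0)$. Suppose also that its Hessian at $(\mathbf r_0,\mathbf k_0)$ is $-M$ with $M$ positive definite. Then there are $(\mathbf r_h,\mathbf k_h)\to(\mathbf r_0,\mathbf k_0)$ and $\gamma_h\to g_*$ with the following properties.*

*(a) Up to $o(1)$ in $L^2$, the two leading real unit eigenvectors of $Q$ are $\sqrt2\,\mathrm{Re}(e^{i\varphi_h}\psi_h)$ and $\pm\sqrt2\,\mathrm{Im}(e^{i\varphi_h}\psi_h)$ for some phase $\varphi_h$. Here $\psi_h$ is the normalized Gabor function*

$$\psi_h(\mathbf r)\propto\exp\Big(\frac ih\mathbf k_h\cdot(\mathbf r-\mathbf r_h)-\frac1{2h}(\mathbf r-\mathbf r_h)\cdot\Gamma(\mathbf r-\mathbf r_h)\Big).\tag{4.2}$$

*(b) For each fixed $n$, the eigenvalues of $Q$ with indices $2n-1$ and $2n$, counted from the top, both equal $\gamma_h-he_n+o(h)$.*

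**Proof.** Choose cutoffs $\eta\prec\chi$ in $C_c^\infty(\Sigma)$ that are even in $\mathbf k$ and take values in $[0,1]$, with $\eta=1$ near $\{|g|\ge g_*/4\}$. Write

$$Q=\hat g_h+Q',\qquad Q'=(1-\hat\chi)Q(1-\hat\chi).$$

By theorem 2b, the real symbol $g_h$ converges to $(2\chi-\chi^2)g$ uniformly with all derivatives. It is even in $\mathbf k$. Hence it has nondegenerate maxima $z_\pm=(\mathbf r_h,\pm\mathbf k_h)$ of a common height $\gamma_h\to g_*$.

By theorem 2a, $\limsup\|Q'\|\le g_*/4$. Since $Q'\simeq(1-\hat\eta)Q'(1-\hat\eta)$, we obtain

$$Q\le\mathrm{Op}\big(g_h+\tfrac13g_*(1-\eta)^2\big)+Ch .$$

Let $\eta_\pm$ be cutoffs with small disjoint supports, equal to 1 near $(\mathbf r_0,\pm\mathbf k_0)$. For some $c>0$ and all small $h$,

$$\gamma_h-g_h-\tfrac13g_*(1-\eta)^2\ge c\sum_\pm\eta_\pm^2|z-z_\pm|^2+c\,(1-\eta_+-\eta_-)^2 .$$

This holds near $z_\pm$ by nondegeneracy. Elsewhere the left side is bounded below by a positive constant. The sharp Gårding inequality now gives, for every unit vector $\psi$,

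$$\sum_\pm\|(Z-z_\pm)\hat\eta_\pm\psi\|^2+\|(1-\hat\eta_+-\hat\eta_-)\psi\|^2\le c^{-1}\langle\psi,(\gamma_h-Q)\psi\rangle+Ch.\tag{4.3}$$

In particular, $(\gamma_h-Q)/h$ is bounded below.

Define unitary rescalings by

$$(U_\pm\phi)(\mathbf r)=h^{-1/2}e^{\pm i\mathbf k_h\cdot(\mathbf r-\mathbf r_h)/h}\,\phi\big((\mathbf r-\mathbf r_h)/\sqrt h\big).$$

For fixed $\phi,\phi'$, the vectors $U_+\phi$ and $U_-\phi'$ are asymptotically orthogonal. The symbols $(\gamma_h-g_h(z_++\sqrt h\,z))/h$ converge locally to $\frac12z\cdot Mz$ with all derivatives. They and their derivatives are bounded by constants times $1+|z|^2$. For a Schwartz function $\phi$, we also have $Q'U_\pm\phi=O(h^\infty)$. Therefore

$$h^{-1}(\gamma_h-Q)U_\pm\phi=U_\pm H_\pm\phi+o(1),\tag{4.4}$$

where $H_+=H_M$ and $H_-$ is its complex conjugate. By the min-max principle, the $n$th lowest eigenvalue of $(\gamma_h-Q)/h$ is asymptotically at most the $n$th eigenvalue of $H_+\oplus H_-$.

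Let $\psi$ be the corresponding eigenvector. By equation 4.3, the functions $U_\pm^*\hat\eta_\pm\psi$ have bounded gradients in $L^2$ and bounded second moments. They are therefore precompact in $L^2$. Along a further subsequence, $\psi=U_+\phi_++U_-\phi_-+o(1)$.

By equation 4.4, $(\phi_+,\phi_-)$ is an eigenvector of $H_+\oplus H_-$ with the limiting eigenvalue. Orthonormal eigenvectors have orthonormal limits. This gives the matching lower bounds and proves part b.

The two leading eigenvectors thus approach the span of $\psi_h$ and $\bar\psi_h$. Being real and orthonormal, they have the form stated in part a. ∎

The envelope in equation 4.2 has width of order $\sqrt h$. It contains many wavelengths but covers a vanishing fraction of the aperture.

### 4.3 Closed-Form Solutions

We now consider isotropic translation, rotation, and zoom. The vector fields are $v_0\mathbf e_1$, $v_0\mathbf e_2$, $\omega\mathbf r^\perp$, and $\zeta\mathbf r$, with $v_0,\omega,\zeta>0$. Let $S=|\mathbf k|^{-2\beta}$ near the visible band, with $\beta\ge0$. White noise has $\beta=0$, and natural images have $\beta\approx1$. The only $b_\alpha$ that can differ from zero is the constant $\zeta(1-\beta)$ for zoom.

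Let $\theta$ and $\phi$ be the polar angles of $\mathbf r$ and $\mathbf k$. Put

$$r=|\mathbf r|,\qquad\vartheta=\theta-\phi,\qquad\varepsilon=\zeta/v_0,\qquad N=1+\varepsilon^2r^2,\qquad\kappa=|\mathbf k|\sqrt N .$$

We take

$$\Sigma=\{r<R,\ \ \kappa_1<\kappa<\kappa_2\},\qquad\kappa_1>0.\tag{4.5}$$

This is a round aperture whose band edges fall with eccentricity by the factor $N^{-1/2}$. The factor is close to 1 when $\zeta R\ll v_0$. With this choice the variables separate exactly, although the generators do not commute.

**Theorem 4.** *In this setting, consider the functions*

$$a=f(r)\;\kappa^{-1}\sin\Big(q\ln\frac\kappa{\kappa_1}\Big)\begin{Bmatrix}\cos\\ \sin\end{Bmatrix}(l\vartheta)\begin{Bmatrix}\cos\\ \sin\end{Bmatrix}(m\phi),\tag{4.6}$$

$$f(r)=r^lN^{(1+iq)/2}\,{}_2F_1\Big(\frac{l+1+iq+i\nu}2,\frac{l+1+iq-i\nu}2;\,l+1;\,-\varepsilon^2r^2\Big).$$

*Here $l,m\ge0$ are integers with $l+m$ even, $q$ is a positive integer multiple of $q_1=\pi/\ln(\kappa_2/\kappa_1)$, and $\nu>0$ is a root of $f(R)=0$. For $\beta=1$, these functions form a complete system of eigenfunctions of the limit problem, with*

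$$\Delta=\zeta^2\nu^2+\omega^2m^2+4\zeta^2(1-\beta)^2.\tag{4.7}$$

*For $\beta\ne1$, the functions with $m\ge1$ are still eigenfunctions with the eigenvalues 4.7. The remaining eigenfunctions are obtained by restricting the closed span of those with $m=0$ to $\int a=0$.*

**Proof.** Use the coordinates $(r,\vartheta,\sigma,\phi)$, with $\sigma=\ln\kappa$. The radial derivative at fixed $\mathbf k$ becomes $\partial_r+\varepsilon^2rN^{-1}\partial_\sigma$. The zoom field $\mathbf r\cdot\nabla_{\mathbf r}-\mathbf k\cdot\nabla_{\mathbf k}$ becomes $r\partial_r-N^{-1}\partial_\sigma$. The rotation field becomes $\partial_\phi$.

Because $v_0^2\varepsilon^2=\zeta^2$, the mixed terms from translation and zoom cancel. Thus

$$\mathcal E(a)=\int\Big(v_0^2Na_r^2+\frac{v_0^2}{r^2}a_\vartheta^2+\frac{\zeta^2}Na_\sigma^2+\omega^2a_\phi^2+4\zeta^2(1-\beta)^2a^2\Big)\frac{re^{2\sigma}}N\,dr\,d\vartheta\,d\sigma\,d\phi .$$

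The Dirichlet eigenfunctions of $-e^{-2\sigma}\partial_\sigma e^{2\sigma}\partial_\sigma$ are the $\kappa$-dependent factors in equation 4.6, with eigenvalues $1+q^2$. Expanding in these and in angular harmonics leaves the Sturm-Liouville problem

$$-\frac Nr(rf')'+\frac{l^2}{r^2}f+\frac{\varepsilon^2(1+q^2)}Nf=\varepsilon^2\nu^2f,\qquad f(R)=0.\tag{4.8}$$

In the variable $-\varepsilon^2r^2$, this equation has only the regular singular points $0$, $1$, and $\infty$. The exponents there are $\pm l/2$, $(1\pm iq)/2$, and $\pm i\nu/2$. The solution that is regular at the origin is therefore the stated hypergeometric function. It is real, because the equation and its leading coefficient are real.

Evenness in $\mathbf k$ requires $l+m$ to be even. The constraint $\int a=0$ is present only for $\beta\neq1$, and it holds automatically for $m\ge1$. ∎

### 4.4 Orientation and Frequency Tuning

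The tuning function is $g=|\mathbf k|^{2\beta}a$. For $l=0$, it is harmonic in orientation and oscillates in log frequency, as in Sprekeler and Wiskott (2011). In a finite aperture, however, its amplitude varies as $|\mathbf k|^{2\beta-1}$ instead of $|\mathbf k|^2$. We can now verify the hypothesis of theorem 3.

**Corollary 1.** *In the setting of section 4.3, assume that $\zeta R\sqrt{1+q_1^2}\le2v_0$ and that $\omega$ is sufficiently small. Consider units 2 and 3 if $\beta=1$, and units 1 and 2 otherwise. As $h\to0$, the two leading excitatory stimuli of each unit approach a quadrature pair of Gabor functions without chirp, whose center tends to that of the aperture. The same holds for the inhibitory stimuli, at the orthogonal orientation.*

*If $\ell$ is the wavelength, the envelope is $\exp(-r_\parallel^2/2s_\parallel^2-r_\perp^2/2s_\perp^2)$ in coordinates parallel and perpendicular to the wave vector, where*

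$$s_\perp^2\sim\frac\ell{\pi\sqrt{m_r}},\qquad\frac{s_\parallel^2}{s_\perp^2}\to\frac12\sqrt{q_1^2+(2\beta-1)^2},\qquad m_r=\varepsilon^2\Big(\frac{\nu_0^2-1-q_1^2}2+2\beta\Big).\tag{4.9}$$

*Here $\nu_0$ is the smallest root for $l=0$ and $q=q_1$.*

**Proof.** The eigenvalues of equation 4.8 increase strictly with $l$, with $q$, and with the radial index. They do not depend on $\omega$. For small $\omega$, the lowest levels 4.7 therefore have $\nu=\nu_0$, with $m=0$ followed by $m=2$.

For $\beta\ne1$, the constraint excludes the first of these functions, which is positive. The lowest level with $m=0$ then rises by an amount independent of $\omega$. In both cases, every limit of the stated units is a positive multiple of

$$g=N^{-\beta}f(r)\cdot\kappa^{2\beta-1}\sin\big(q_1\ln(\kappa/\kappa_1)\big)\cdot\cos2(\phi-\phi_0)$$

for some $\phi_0$. The logarithm of the second factor has a negative second derivative in $\sigma$. This factor thus has a unique maximum, which is nondegenerate.

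We treat the radial factor for any $l$, with $q=q_1$ and the smallest root $\nu$. Then $f>0$ on $(0,R)$. The Rayleigh quotient of equation 4.8 gives $\varepsilon^2\nu^2\ge j_0^2/R^2$, where $j_0\approx2.405$ is the first zero of the Bessel function $J_0$. Our assumption therefore implies $\nu^2>1+q_1^2$.

With $t=\ln r$, equation 4.8 reads $f_{tt}=\Phi f$, where

$$\Phi=\frac{l^2}N-\frac{\varepsilon^2r^2}N\Big(\nu^2-\frac{1+q_1^2}N\Big)$$

is strictly decreasing. Put $w=f_t/f$. Then $(f^2w_t)_t=f^2\Phi_t<0$, and $f^2w_t\to0$ as $t\to-\infty$. Hence $w_t<0$. Since $-\beta\ln N$ is concave in $t$,

$$\partial_t^2\ln(N^{-\beta}f)<0.\tag{4.10}$$

For $l=0$, the first derivative tends to zero as $t\to-\infty$. So $N^{-\beta}f$ is strictly decreasing. Expanding equation 4.8 at the origin gives $\ln(N^{-\beta}f)=-\frac12m_rr^2+O(r^4)$, with $m_r>0$.

Thus $g$ is maximal only at two points $(0,\pm\mathbf k_0)$. In coordinates aligned with $\mathbf k_0$, the Hessian of $-\ln g$ there is diagonal, with entries

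$$m_r,\qquad m_r,\qquad\frac{q_1^2+(2\beta-1)^2}{|\mathbf k_0|^2},\qquad\frac4{|\mathbf k_0|^2}.$$

Theorem 3 and $\ell\sim2\pi h/|\mathbf k_0|$ give equation 4.9 along every convergent subsequence, and hence as $h\to0$. Replacing $g$ by $-g$ shifts $\phi_0$ by $\pi/2$. ∎

### 4.5 Side and End Inhibition

Keep the assumption $\zeta R\sqrt{1+q_1^2}\le2v_0$. The lowest solutions with $l=m=1$ span a four-dimensional space. Their angular factors are

$$(\cos\vartheta,\ \sin\vartheta)\;\mathbf E\;(\cos\phi,\ \sin\phi)^T,$$

where $\mathbf E$ is a real $2\times2$ matrix.

If the singular values of $\mathbf E$ differ, this factor has exactly two maxima. Both are nondegenerate, and they are exchanged by $\mathbf k\to-\mathbf k$. By equation 4.10, the radial factor has a unique nondegenerate maximum in $(0,R)$. Theorem 3 therefore applies to every unit with such a limit.

Since $g$ is odd in $\mathbf r$, the excitatory and inhibitory stimuli are Gabor functions with the same limiting wave vector, located at $\mathbf r_0$ and $-\mathbf r_0$. For the factor $\sin\vartheta\cos\phi$, they are displaced along the bars, which is end inhibition. For $\cos\vartheta\cos\phi$, they are displaced across the bars, which is side inhibition. In both cases, equation 4.1 shows that a grating covering the aperture symmetrically evokes no response in the limit.

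The limit problem does not determine which elements of this degenerate eigenspace are selected at finite $h$.

## 5 Discussion

For band-pass Gaussian input at high resolution, quadratic SFA reduces to equation 3.4. The transformations determine its derivative terms. A lack of invariance in the power spectrum adds a potential and finitely many linear constraints. The boundary condition conjectured by Sprekeler and Wiskott (2011) holds for the limiting symbol, at the edges of the band as well as at the edge of the aperture.

### 5.1 Localization

The sensitivity $g$ of a unit such as those in corollary 1 extends over the whole aperture, as the earlier theory expected. Its optimal stimulus is nevertheless localized. This requires neither sparseness nor a restriction on the number of subunits.

The two length scales are hard to separate in small simulations. As $\varepsilon\to0$, equation 4.8 becomes Bessel's equation and $m_r\to j_0^2/2R^2$, so that $s_\perp\approx0.43\sqrt{\ell R}$. For illustration, $R=8$ pixels and $\ell=4.6$ pixels give $s_\perp\approx2.6$ pixels. Such a Gabor function fades out just at the edge of a $16\times16$ patch.

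### 5.2 Limitations and Future Work

The theorems concern a fixed number of units and give no rate of convergence. They require a band that excludes zero, where the fields $X_\alpha$ cease to span phase space. They also require the regularity condition 3.2. The hard-edged, low-pass patches of Berkes and Wiskott (2005) are therefore not covered literally.

For general apertures, the condition on the maximum in theorem 3 has to be checked case by case. Non-Gaussian images add a fourth-order cumulant to equation 3.3, and direction selectivity requires several frames. We have treated neither.

### 5.3 Experimental Predictions

The eigenvectors of $Q$ are what spike-triggered covariance estimates for a quadratic neuron driven by white noise. For units that meet its hypothesis, theorem 3 predicts that the leading eigenvalues come in nearly equal pairs and that the first pair consists of Gabor functions in quadrature. Equation 4.9 predicts that, at fixed relative bandwidth, their width grows as the square root of the product of the preferred wavelength and the radius of the summation field. All three lengths can be measured in the same cell.

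## Appendix: Interior Regularity

We prove theorem 2b. All cutoffs below are real and belong to $C_c^\infty(\Sigma)$. Recall that $A$ is confined, is bounded in $H^1$, and satisfies equation 3.5.

### A.1 Distant Points Do Not Interact

We claim that

$$\hat\chi A(1-\hat\chi')\simeq0\qquad\text{whenever }\chi\prec\chi'.\tag{A.1}$$

Define $\mathcal MB=\hat\chi B(1-\hat\chi')$, $\mathcal M_\alpha=[\delta_\alpha,\mathcal M]$, and $T=\mathcal MA$. By the product rule, $\mathcal M_\alpha$ is a sum of two similar maps in which one cutoff is differentiated. All these maps are bounded and self-adjoint with respect to $(\cdot,\cdot)$.

By equation 3.2, $\Pi$ commutes with $\hat\chi$ and $\hat\chi'$ up to negligible terms. We may therefore test equation 3.5 against $\mathcal MT$. Using $\delta_\alpha T=\mathcal M\delta_\alpha A+\mathcal M_\alpha A$ and $\mathcal M\delta_\alpha T=\delta_\alpha\mathcal MT-\mathcal M_\alpha T$, we obtain

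$$\sum_\alpha\|\delta_\alpha T\|_2^2+\|T\|_2^2=(T,\mathcal MF)-\sum_\alpha(T,\mathcal M_\alpha\delta_\alpha A)+\sum_\alpha(\delta_\alpha T,\mathcal M_\alpha A)+O(h^\infty).$$

Choose $\chi\prec\chi_1\prec\chi_2\prec\chi_3\prec\chi'$, and put $T_1=\hat\chi_1A(1-\hat\chi_3)$. By disjointness of supports, $\mathcal M\hat c_h\simeq0$, and $A$ can be replaced by $T_1$ throughout the right side with a negligible error. Lemma 1 then gives

$$\|T\|_{H^1}^2\le C\|T_1\|_2\|T_1\|_{H^1}+O(h^\infty).$$

Moreover, $T_1\simeq[\hat\chi_2,T_1]$. By equation 3.1, $\|T_1\|_2\le Ch\|T_1\|_{H^1}+O(h^\infty)$.

Consequently, if all operators of the form A.1 are $O(h^s)$ in $H^1$, then all are $O(h^{s+1/2})$. Starting from $s=0$, we find that they are $O(h^\infty)$. Since they are confined, they are negligible.

### A.2 Higher Derivatives

Multiplying a symbol by $z_i$ corresponds to the map $B\mapsto\frac12(Z_iB+BZ_i)$. On confined families, this map is bounded in every $H^n$, up to negligible errors. Differential operators with polynomial coefficients therefore obey the usual Sobolev bounds on such families.

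We show by induction that $\hat\chi A$ is bounded in $H^n$ for every cutoff $\chi$. This is known for $n=1$. Assume it for $n$, and put $T=\hat\chi A$. The product rule gives

$$LT=\hat\chi\,LA-2\sum_\alpha\delta_\alpha\big(\mathrm{Op}(X_\alpha\chi)A\big)+\sum_\alpha\mathrm{Op}(X_\alpha^2\chi)A .$$

Both sums are bounded in $H^{n-1}$. For the first term, take the cutoffs of section A.1. By equation A.1, $A\simeq\hat\chi_1A\hat\chi_3+(1-\hat\chi_1)A$. Disjointness of supports, followed by equations 3.2 and 3.5, gives

$$\hat\chi\,LA\simeq\hat\chi\,(LA)\,\hat\chi'\simeq\hat\chi\,(F-A)\,\hat\chi' .$$

In the last expression, $A$ may be replaced by $\hat\chi_1A$. It is thus bounded in $H^n$ by the induction hypothesis. Hence $\|LT\|_{H^{n-1}}\le C$.

Apply lemma 1 to the confined families $\partial^\gamma T$ with $|\gamma|=n$. We have

$$\sum_\alpha\|\delta_\alpha\partial^\gamma T\|_2^2=(\partial^\gamma T,\partial^\gamma LT)+(\partial^\gamma T,[L,\partial^\gamma]T),$$

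and $[L,\partial^\gamma]$ has order at most $n+1$. Integrating by parts once in the first term yields

$$\|T\|_{H^{n+1}}^2\le C\|T\|_{H^{n+1}}\big(\|LT\|_{H^{n-1}}+\|T\|_{H^n}\big)+C .$$

All norms are finite for each $h$, because confined operators have Schwartz symbols. This completes the induction.

Finally, $\hat\chi Q\simeq\hat\chi W^{-1}(\hat\chi_1A)W^{-1}$ is bounded in every $H^n$. By theorem 1 and equation 3.1, its symbol converges to $\chi g$ in $L^2$. Interpolation gives convergence in every $H^n$. ∎

## References

Adelson, E. H., & Bergen, J. R. (1985). Spatiotemporal energy models for the perception of motion. *Journal of the Optical Society of America A, 2*, 284–299.

Berkes, P., & Wiskott, L. (2005). Slow feature analysis yields a rich repertoire of complex cell properties. *Journal of Vision, 5*(6), 579–602.

Daubechies, I. (1988). Time-frequency localization operators: A geometric phase space approach. *IEEE Transactions on Information Theory, 34*, 605–612.

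Daugman, J. G. (1985). Uncertainty relation for resolution in space, spatial frequency, and orientation optimized by two-dimensional visual cortical filters. *Journal of the Optical Society of America A, 2*, 1160–1169.

Davies, E. B., & Lindsay, J. M. (1992). Non-commutative symmetric Markov semigroups. *Mathematische Zeitschrift, 210*, 379–411.

Gao, R., Xie, J., Huang, S., Ren, Y., Zhu, S.-C., & Wu, Y. N. (2019). *Learning vector representation of local content and matrix representation of local motion, with implications for V1.* arXiv:1902.03871.

Gilbarg, D., & Trudinger, N. S. (2001). *Elliptic partial differential equations of second order.* Berlin: Springer.

Lies, J.-P., Häfner, R. M., & Bethge, M. (2014). Slowness and sparseness have diverging effects on complex cell learning. *PLoS Computational Biology, 10*(3), e1003468.

Lizzi, F., Vitale, P., & Zampini, A. (2003). The fuzzy disc. *Journal of High Energy Physics, 2003*(08), 057.

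Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics, 80*, 931–954.

Sprekeler, H., & Wiskott, L. (2011). A theory of slow feature analysis for transformation-based input signals with an application to complex cells. *Neural Computation, 23*, 303–335.

Stampacchia, G. (1965). Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Annales de l'Institut Fourier, 15*, 189–257.

Torralba, A., & Weiss, Y. (2026). *A theory of contrastive learning with natural images.* arXiv:2607.07470.

Wiskott, L., & Sejnowski, T. (2002). Slow feature analysis: Unsupervised learning of invariances. *Neural Computation, 14*, 715–770.

Zworski, M. (2012). *Semiclassical analysis.* Providence, RI: American Mathematical Society.
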